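# On exact sensitivity of divergence-based model selection criteria: Necessary and sufficient conditions for robustness in the C divergence family

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The robustness of a divergence-based selection criterion has been assessed through the first two Taylor coefficients of its change under contamination. For the C divergence family, this led to the requirement that the tuning parameter α exceed one. We study the change itself, uniformly over the outlier distribution. For every α > 0, we prove that it is bounded for all populations and models with uniformly bounded positive densities if and only if the generator satisfies $\psi(x)=O(x^{1+\alpha})$ for count data, or $\psi(x)=cx^{1+\alpha}+O(x)$ for continuous data. Thus α > 1 is neither necessary nor sufficient. For regular nested models with a common best fitting parameter, a slightly stronger growth condition gives a second-order expansion for every α > 0, together with its exact worst-case constant. This condition is also necessary in correctly specified continuous models, under compactness and integrability assumptions. For correctly specified regular count models, we obtain the exact contamination threshold at which the BIC-type criterion starts to overfit.

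**KEYWORDS** Model selection; C divergence; BHHJ divergence; JHHB divergence; residual adjustment function; robustness

## 1. Introduction

Many model selection criteria estimate a divergence between the population and a candidate model, and add a penalty for complexity. AIC and BIC use the Kullback-Leibler divergence, and a single outlier can decide their choice. The BHHJ (density power) divergence of Basu et al. (1998) down-weights outliers through a parameter α > 0. Criteria based on it were developed by Mattheou, Lee, and Karagrigoriou (2009) and Kurata and Hamada (2020). It belongs to two wider classes, the JHHB family (Jones et al. 2001) and the C divergence family (Vonta, Mattheou, and Karagrigoriou 2012; Maji et al. 2019).

Kurata (2022) compared these families through the difference $\mathcal I$ between the values of a criterion at a contaminated and a clean population. Theorems 1 and 2 of that paper show that the first two Taylor coefficients of $\mathcal I$ in the contamination rate $r$ are finite. They assume smoothness, a bounded influence function, and two integrability conditions, (B1) and (B2). For C divergence, Theorem 2 needs a third condition, (B3). It requires α > 1 and, among other things, $\int f^{\alpha-1}\upsilon^2<\infty$, where $f$ is the model density and $\upsilon$ the outlier density.

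Related criteria have since been constructed for high-dimensional regression (Kurata and Hirose 2024) and volatility models (Eguchi and Masuda 2026). Goswami and Mondal (2026) computed the influence function of a criterion based on a Bregman divergence. Li and Vidyashankar (2025) bounded the probability of overestimating the order of a mixture, for disparities with bounded residual adjustment function and contamination rates of order $(\log n)/n$. In estimation, it is known that first- and second-order influence analysis can mislead (Lindsay 1994; Dharmani and Basu 2018), and breakdown bounds are available (Maji et al. 2019; Roy et al. 2023, 2026). To our knowledge, these works do not determine which divergences make $\mathcal I$ bounded.

In the present paper, we answer this question for the C divergence family. Theorem 1 gives a growth condition on the generator that is necessary and sufficient over the class of models with bounded positive densities. The bound holds at every contamination rate, uniformly in the outlier distribution, and needs neither smoothness nor (B1)–(B3). Theorem 2 treats regular nested models, possibly misspecified, with a common best fitting parameter. Under a second growth condition, it gives the second-order term of their comparison without α > 1 or (B3), and identifies the worst case exactly. Theorem 3 gives converses for correctly specified continuous models, and Theorem 4 applies the expansion to samples of counts.

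Sections 2 and 3 define the divergences and the criteria. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All theorems are proved in the Appendix.

## 2. Divergence measures

In the *discrete case*, the sample space is $\mathcal Y=\{0,1,2,\dots\}$ and integrals are sums. In the *continuous case*, $\mathcal Y$ is an open convex subset of $\mathbb R^d$ with Lebesgue measure. We say "density" in both cases, and we fix α > 0.

### 2.1. BHHJ and JHHB divergence families

Let $\ell(t)=t^\varphi/\varphi$ for $\varphi>0$ and $\ell(t)=\log t$ for $\varphi=0$. The JHHB divergence is

$$D(g;f)=\ell\Big(\int f^{1+\alpha}\Big)-\frac{1+\alpha}{\alpha}\,\ell\Big(\int f^\alpha g\Big)+\frac1\alpha\,\ell\Big(\int g^{1+\alpha}\Big).\tag{1}$$

The choices $\varphi=1$ and $\varphi=0$ give the BHHJ and gamma divergences.

### 2.2. C divergence family

The C divergence with generator $\psi$ is

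$$D(g;f)=\int f^{1+\alpha}\,\psi(g/f).\tag{2}$$

We take $\psi$ continuous and strictly convex on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $\psi(1)=\psi'(1)=0<\psi''(1)$. With $\psi(x)=N(x-1)$, this covers every function $N$ allowed by Kurata (2022). BHHJ divergence has the generator $\psi_{\rm B}(x)=1-(1+\alpha)x/\alpha+x^{1+\alpha}/\alpha$.

Following Lindsay (1994) and Maji et al. (2019), we use the residual adjustment function, and also its divided differences:

$$A(x)=x\psi'(x)-(1+\alpha)\psi(x),\qquad A[x,x']=\frac{A(x')-A(x)}{x'-x},\qquad A[x,x]=A'(x).$$

Convexity gives $0\le -x\psi'(x)\le\psi(0)-\psi(x)$ for $x\le1$, so $A$ extends continuously to $0$. Hence $A[x,x']$ is continuous for $x>0$, $x'\ge0$. Note that $A(1)=0$ and $A'(1)=\psi''(1)$.

We introduce two conditions on growth as $x\to\infty$.

**(N1)** In the discrete case, $\psi(x)=O(x^{1+\alpha})$. In the continuous case, $\psi(x)=cx^{1+\alpha}+O(x)$ for some $c\ge0$.

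**(N2)** $A(x)=O(x^{1+\beta})$, for some $\beta\in(0,\alpha)$ in the discrete case, and for $\beta=0$ in the continuous case.

Since $\{\psi(x)/x^{1+\alpha}\}'=A(x)/x^{2+\alpha}$, (N2) implies (N1). We put $c=0$ in the discrete case and whenever (N1) fails.

## 3. Model selection criteria

There are $K$ groups with true densities $g=(g_1,\dots,g_K)$ and fixed weights $w_k=n_k/n>0$ summing to one. A model consists of densities $f_\theta=(f_{\theta,1},\dots,f_{\theta,K})$, $\theta\in\Theta\subset\mathbb R^p$. Operations on such $K$-tuples are componentwise, and we write

$$\langle q\rangle=\sum_{k=1}^K w_k\int q_k(y)\,dy.$$

The main term $H$ of a criterion omits a part of $D$ that does not involve the model. For JHHB divergence, $H$ consists of the first two terms of (1). For C divergence,

$$H(g;f)=\int\{f^{1+\alpha}\psi(g/f)-c\,g^{1+\alpha}\}.$$

Put $\bar H(g;\theta)=\sum_kw_kH(g_k;f_{\theta,k})$, and define $\bar D(g;\theta)$ in the same way. Given an estimate $\hat g$ of $g$, the BIC-type criterion of Kurata (2022) is

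$$\mathrm{DBBC}=2n\inf_{\theta\in\Theta}\bar H(\hat g;\theta)+p\log n .$$

## 4. Robustness of model selection

Let $\upsilon=(\upsilon_1,\dots,\upsilon_K)$ be arbitrary outlier densities, let $0<r<1$, and put $\omega=(1-r)g+r\upsilon$. The sensitivity of the criterion is

$$\mathcal I(g,\upsilon,r)=\inf_{\theta\in\Theta}\bar H(\omega;\theta)-\inf_{\theta\in\Theta}\bar H(g;\theta).$$

### 4.1. Regularity conditions

Theorem 1 uses only the first of the following conditions.

**(C1)** There is $M$ such that $0<g_k\le M$ and $0<f_{\theta,k}\le M$ for all $k$ and $\theta$. In the discrete case we take $M=1$. For JHHB divergence with $\varphi<1$, also $Q_*=\inf_{k,\theta}\int f_{\theta,k}^\alpha g_k>0$.

**(C2)** There is an interior point $\theta_0$ of $\Theta$ with $\inf_{\|\theta-\theta_0\|\ge\delta}\bar H(g;\theta)>\bar H(g;\theta_0)$ for every $\delta>0$. Moreover, $\nabla\bar H(g;\theta_0+h)=Jh+o(\|h\|)$ with $J$ symmetric and positive definite.

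Write $u_\theta=\nabla\log f_\theta$ and $a_\theta=f_\theta^\alpha u_\theta$. Let $f_0,u_0,a_0$ denote the values at $\theta_0$, and put $x_0=g/f_0$.

**(C3)** For a closed ball $\Theta_\star\subset\Theta$ centered at $\theta_0$, the functions $g$, $f_\theta$, $u_\theta$ are continuous on $\mathcal Y\times\Theta_\star$. The envelope $R=\sup_{\theta\in\Theta_\star}f_\theta(1+\|u_\theta\|)$ satisfies $\langle R\rangle<\infty$ and, for C divergence, $\langle x_0R\rangle<\infty$.

**(C4)** The function $\Lambda f_\theta^{\alpha-\beta}u_\theta$ is bounded on $\mathcal Y\times\Theta_\star$ and converges uniformly in $y$ as $\theta\to\theta_0$. For C divergence, $\beta$ is as in (N2) and $\Lambda=1+\sup_{x\ge0}|A[x_0,x]|/(1+x)^\beta$. For JHHB divergence, $\beta=0$ and $\Lambda=1$.

Condition (C4) is a locally uniform strengthening of boundedness of the influence function. If the model is correct, that is, $g=f_0$, then $\Lambda$ is constant. In that case (C3) and (C4) hold for normal, Poisson, and negative binomial models. None of the conditions involves $\upsilon$.

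### 4.2. Exact sensitivity to contamination

**Theorem 1.**

*(i) Assume (C1). For a C divergence satisfying (N1), there is a constant $C$, depending only on α and $\psi$, such that for all $r\in(0,1)$*

$$\sup_\upsilon|\mathcal I(g,\upsilon,r)|\le CM^\alpha\{\psi(0)-\psi(r)\}.\tag{3}$$

*For JHHB divergence, the supremum is at most $(1+1/\alpha)M^{\alpha\varphi}r$ if $\varphi\ge1$, and at most $(1+1/\alpha)M^\alpha\{(1-r)Q_*\}^{\varphi-1}r$ if $\varphi<1$.*

*(ii) Suppose that (N1) fails in the continuous case, and let $K=1$. Let $f_1\ne f_2$ be any positive, bounded, locally Lipschitz densities. Let $g$ be any positive bounded density with $D(g;f_1)$ and $D(g;f_2)$ finite. Then, for every $r\in(0,1)$,*

$$\sup_\upsilon\{D(\omega;f_1)-D(\omega;f_2)\}=+\infty,\tag{4}$$

*where $\upsilon$ ranges over densities for which both terms are finite.*

*(iii) Suppose that (N1) fails in the discrete case, and let $K=1$. For every positive density $f_2$ there is a positive density $f_1$ such that (4) holds with $g=f_1$ for every $r\in(0,1)$.*

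The difference in (4) is unaffected by terms that do not involve the model. So, however the main term is normalized, $\mathcal I$ cannot be bounded for both candidates. Consequently, **a C divergence has bounded sensitivity for all populations and models satisfying (C1) if and only if (N1) holds.** When (N1) fails, an arbitrarily small contamination can make a wrong candidate beat the true one by any margin.

The bound (3) tends to zero with $r$. It is $O(r)$ whenever $\psi'(0+)$ is finite, as it is throughout the class of Kurata (2022). Its constant does not depend on $K$ or $p$. The JHHB bounds are elementary and are included for comparison. Remark 1 in the Appendix extends (3), for small $r$, to location-scale models with unrestricted scale.

### 4.3. Second-order sensitivity of nested models

Under Theorem 1(i), a small contamination cannot reverse the order of two models whose clean main terms differ. The second order matters when the main terms are equal. We therefore consider a submodel $\Theta'=\Theta\cap(\theta_0+V)$, where $V$ is a linear subspace of dimension $p'<p$. Contamination gives the larger model the advantage

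$$\Gamma(\omega)=\inf_{\theta\in\Theta'}\bar H(\omega;\theta)-\inf_{\theta\in\Theta}\bar H(\omega;\theta).$$

Let $W=J^{-1}-P(P^\top JP)^{-1}P^\top$, where the columns of $P$ form a basis of $V$. If $V=\{0\}$, let $W=J^{-1}$. The matrix $W$ is positive semidefinite and nonzero.

For C divergence put $\xi=A'(x_0)a_0$. For JHHB divergence put $Q_k=\int f_{0,k}^\alpha g_k$ and

$$\xi_k=(1+\alpha)Q_k^{\varphi-1}\Big\{a_{0,k}+\frac{\varphi-1}{Q_k}\,f_{0,k}^\alpha\int g_ka_{0,k}\Big\}.$$

Let $\zeta=\langle\xi g\rangle$ and $b(\upsilon)=\langle\xi\upsilon\rangle-\zeta$. For C divergence in the continuous case, define

$$\mathcal E_k=\{A[x_{0,k}(y),x]\,a_{0,k}(y):\ y\in\mathcal Y,\ x\ge x_{0,k}(y)\}.$$

In all other cases, define $\mathcal E_k=\{\xi_k(y):y\in\mathcal Y\}$. Finally, put

$$\mathcal S=\Big\{\sum_kw_kv_k-\zeta:\ v_k\in\mathcal E_k\Big\},\qquad\kappa=\sup_{s\in\mathcal S}s^\top Ws.$$

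**Theorem 2.** *Let α > 0 be arbitrary. Assume (C1)–(C4) and, for C divergence, (N2). The following hold as $r\to0$.*

*(i) For every $\upsilon$,*

$$\Gamma(\omega)=\tfrac12r^2\,b(\upsilon)^\top Wb(\upsilon)+o(r^2).\tag{5}$$

*The remainder is uniform in $\upsilon$ for JHHB divergence, and for C divergence in the discrete case.*

*(ii) In all cases $\kappa<\infty$, and*

$$\sup_\upsilon\Gamma(\omega)=\tfrac12\kappa r^2+o(r^2).$$

To see why (B3) is not needed, take $V=\{0\}$. Then (5) becomes

$$\mathcal I=\{\bar H(\omega;\theta_0)-\bar H(g;\theta_0)\}-\tfrac12r^2\,b(\upsilon)^\top J^{-1}b(\upsilon)+o(r^2).$$

Up to a term free of the model, the formal second derivative in $r$ of the expression in braces is $\langle\psi''(x_0)f_0^{\alpha-1}(\upsilon-g)^2\rangle$. This is the kind of integral that (B3) controls, and it may be infinite. However, the expression in braces is the same for $\Theta$ and $\Theta'$, so it has no effect on the choice between them. Quadratic forms like that in (5) are familiar from robust tests based on M-estimators (Heritier and Ronchetti 1994).

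The next theorem gives two converses.

**Theorem 3.** *Consider a C divergence in the continuous case. Assume (C1)–(C3) and $g=f_0$.*

*(i) Let $\Theta$ be compact and let $f_\theta(y)$ be continuous in $\theta\in\Theta$. Suppose that, for some $q\ge0$, $A(x)=O(x^{1+q})$ and $\langle RZ\rangle<\infty$, where $Z=\sup_{\theta\in\Theta_\star}(1+g/f_\theta)^q\|a_\theta\|$. If (N2) fails, then $r^{-2}\sup_\upsilon\Gamma(\omega)\to\infty$ as $r\to0$, even when the supremum is restricted to $\upsilon$ with $\upsilon/g$ bounded.*

*(ii) Under (N2) and (C4), the remainder in (5) is uniform in $\upsilon$ if and only if $\psi$ is a constant multiple of $\psi_{\rm B}$ on $[1,\infty)$.*

Kurata (2022) observed that BHHJ divergence is an exception within the C divergence family. Part (ii) identifies a property that characterizes its generator on $[1,\infty)$.

### 4.4. Selection from contaminated counts

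Suppose that group $k$ consists of $n_k-\lfloor r_nn_k\rfloor$ independent draws from $g_k$ and $\lfloor r_nn_k\rfloor$ outliers. The outliers may depend arbitrarily on the draws. We compute DBBC from the relative frequencies.

**Theorem 4.** *In the discrete case, assume the conditions of Theorem 2, $g=f_0$, and $\langle\sqrt g\rangle<\infty$. Let $r_n=t\sqrt{(\log n)/n}$ with $t>0$.*

*(i) If $\kappa t^2<p-p'$, then, with probability tending to one, DBBC prefers $\Theta'$ to $\Theta$ for all values of the outliers.*

*(ii) If $\kappa t^2>p-p'$, there are fixed points $y_1,\dots,y_K$ such that placing the outliers of group $k$ at $y_k$ makes DBBC prefer $\Theta$ with probability tending to one.*

## 5. Examples

### 5.1. Classification of some generators

The generalized power (GP) divergence with $\lambda>-1$, $\lambda\ne0$, has

$$\psi(x)=\frac{x^{1+\lambda}}{\lambda(1+\lambda)}-\frac x\lambda+\frac1{1+\lambda},\qquad A'(x)=\frac\alpha\lambda+\Big(1-\frac\alpha\lambda\Big)x^\lambda .$$

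For this family (N1) and (N2) are equivalent. Table 1 shows where they hold.

**Table 1.** Validity of (N1) and (N2) for GP divergence, for any α > 0.

| | $-1<\lambda<0$ | $0<\lambda<\alpha$ | $\lambda=\alpha$ | $\lambda>\alpha$ |
|---|---|---|---|---|
| Discrete | yes | yes | yes | no |
| Continuous | yes | no | yes | no |

The experiments of Kurata (2022) used $\lambda=1.25$. GP divergence failed there at $\alpha=0.5$ and succeeded at $\alpha=1.25$. Both outcomes agree with Table 1. In the second, $\lambda=\alpha$, so that $\psi=\psi_{\rm B}/(1+\alpha)$.

The smooth generator $\psi(x)=e^{1-x}+x-2$ satisfies (N2) in both cases for every α > 0. Hence α > 1 is not necessary for robustness, even apart from BHHJ divergence.

### 5.2. Selection of discrete distributions

Take GP divergence with $\lambda>\alpha$, so that

$$D(\omega;f)=\frac1{\lambda(1+\lambda)}\sum_j\omega(j)^{1+\lambda}f(j)^{\alpha-\lambda}+O(1)$$

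uniformly in $\omega$ and $f$. Let $g$ be Poisson or finitely supported, fix $y_0$ with $g(y_0)>0$, and let $\upsilon$ be the point mass at a large $y$.

A Poisson density with mean $\mu\le y/3$ has $f(y)\le(e/3)^y$. One with mean $\mu>y/3$ has $f(y_0)\le2^{y_0}e^{-y/6}$. The minimum of $D(\omega;f)$ over all Poisson densities therefore grows exponentially in $y$. The geometric density with mean $y$ satisfies $f(j)\ge2^{-j}/(1+y)$ for all $j$ and $f(y)\ge1/\{e(1+y)\}$. Its divergence is thus $O(y^{\lambda-\alpha})$, and the geometric model wins by an unbounded margin.

Taking $r=1/n$ and $g$ equal to the relative frequencies of $n-1$ observations shows that one outlier suffices at any sample size $n\ge2$. This happens, for example, at $(\alpha,\lambda)=(1.25,2)$, where the Poisson model satisfies (B1)–(B3) and has a bounded influence function. Hence α > 1 is not sufficient. There is no conflict with the theorems of Kurata (2022), which concern only the Taylor coefficients.

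### 5.3. Selection of normal models

Let $K=2$, $w_1=w_2=1/2$, and let both populations be $N(0,1)$. Consider the model $N(\mu\pm\delta,\sigma^2)$ on a compact neighborhood of the true parameter, and the submodel $\delta=0$.

For GP divergence, $J=\langle g^{1+\alpha}u_0u_0^\top\rangle$ (see Appendix A.3). It is block diagonal, with entry $(2\pi)^{-\alpha/2}(1+\alpha)^{-3/2}$ for $\delta$. The $\delta$-component of $\zeta$ is zero, and that of $a_0$ has maximal modulus $(2\pi)^{-\alpha/2}(e\alpha)^{-1/2}$. For $\lambda<0$, the slopes $A[1,x]$, $x\ge1$, fill $(\alpha/\lambda,1]$. Theorems 2 and 3 give

$$\lim_{r\to0}\frac2{r^2}\sup_\upsilon\Gamma(\omega)=\frac{(1+\alpha)^{3/2}}{(2\pi)^{\alpha/2}\,e\,\alpha}\times\begin{cases}1&(\lambda=\alpha),\\ \max\{1,\alpha^2/\lambda^2\}&(-1<\lambda<0),\\ \infty&(\lambda>0,\ \lambda\ne\alpha).\end{cases}$$

## 6. Conclusion

Over models with bounded positive densities, the robustness of a C divergence criterion is decided by the growth of its generator relative to $x^{1+\alpha}$. The answer differs between discrete and continuous data, and the value α = 1 plays no role. For regular nested models with a common best fitting parameter, the integral that called for α > 1 cancels from the comparison. Under (N2), the remaining worst-case effect is $\kappa r^2/2+o(r^2)$.

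Our results for continuous data concern populations, and we have not analyzed the effect of kernel smoothing. We do not claim that (N2) is necessary in the discrete case. The criteria with one observation per group, treated in Theorem 3 of Kurata (2022), are also outside our scope.

## Appendix: Proofs

The letter $C$ denotes a finite constant that may change from line to line.

### A.1. Proof of Theorem 1

Put $m(t)=\psi(0)-\psi(t\wedge1)$. This function is concave and nondecreasing, with $m(0)=0$. Hence $m(2r)\le2m(r)$ and $r\psi(0)\le m(r)$ for $r\in[0,1]$.

**Lemma 1.** *Assume (N1). Let $f,g,\omega$ be densities with $0<f\le M$, $g\le M$, and $\int|\omega-g|\le2r\le2$, where $M=1$ in the discrete case. Then $|H(\omega;f)-H(g;f)|\le CM^\alpha m(r)$, with $C$ depending only on α and $\psi$.*

*Proof.* By (N1), the integrand of $H(\omega;f)$ is at most $CM^\alpha(f+\omega)$ in modulus, and similarly for $g$. Both main terms are therefore finite. Write

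$$\psi(x)-cx^{1+\alpha}=\psi(x\wedge1)+\rho(x),\qquad\rho(x)=\psi(x\vee1)-cx^{1+\alpha}.$$

The function $\psi(x\wedge1)$ is convex and nonincreasing, so it changes by at most $m(t)$ over an interval of length $t$. By Jensen's inequality, its contribution to the difference is at most

$$M^\alpha\int f\,m(|\omega-g|/f)\le M^\alpha m(2r).$$

For $x\ge1$, convexity gives $0\le\psi'(x)\le\psi(2x)/x\le Cx^\alpha$. Thus $|\rho'(x)|\le Cx^\alpha$ for all $x\ge0$, and

$$f^{1+\alpha}|\rho(\omega/f)-\rho(g/f)|\le C(\omega\vee g)^\alpha|\omega-g|.$$

Where $\omega\le2M$, this is at most $CM^\alpha|\omega-g|$. Points with $\omega>2M$ occur only in the continuous case, in which $|\rho(x)|\le Cx$ for all $x\ge0$. At such points the left side is at most $CM^\alpha(\omega+g)\le3CM^\alpha|\omega-g|$. Integration completes the proof. ∎

**Part (i).** For C divergence, apply Lemma 1 to each group and take infima over $\theta$. For JHHB divergence, $|\int f^\alpha(\omega-g)|\le M^\alpha r$, and both $\int f^\alpha\omega$ and $\int f^\alpha g$ are at most $M^\alpha$. If $\varphi<1$, both are at least $(1-r)Q_*$. The mean value theorem for $\ell$ gives the bounds.

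The same arguments apply to arbitrary densities $\omega$. They show, for both families, that

$$\sup_{\theta\in\Theta}|\bar H(\omega;\theta)-\bar H(g;\theta)|\to0\quad\text{as }\langle|\omega-g|\rangle\to0.\tag{6}$$

**Part (ii).** We suppose that the supremum in (4) is finite and deduce (N1). Put

$$\phi_j(y,t)=f_j(y)^{1+\alpha}\psi(t/f_j(y)),\qquad\Delta=\phi_1-\phi_2,\qquad L=\log(f_1/f_2),\qquad\chi(z)=e^{-(1+\alpha)z}\psi(e^z).$$

By convexity,

$$0\le\phi_j(y,t)\le\phi_j(y,0)+\phi_j(y,g(y))\qquad(0\le t\le g(y)),\tag{7}$$

and the right side is integrable.

*Step 1.* We use a splitting argument familiar from the theory of superposition operators (Krasnosel'skii 1964). Fix a compact $B\subset\mathcal Y$ and $j\in\{1,2\}$. Let $x\ge1$ be so large that $xf_j\ge g$ on $B$. For measurable $E\subset B$ with $\int_Exf_j\le r$, define

$$\omega=xf_j\ \text{ on }E,\qquad\omega=\gamma g\ \text{ off }E,\qquad\gamma=\frac{1-\int_Exf_j}{1-\int_Eg}\in[1-r,1].$$

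This is a density with $\omega\ge(1-r)g$, so it is a contamination of $g$ at rate $r$. Both divergences are finite. Our supposition and (7) give $\int_E\Delta(y,xf_j(y))\,dy\le C$, with $C$ independent of $E$ and $x$.

The subset of $B$ on which $\Delta(y,xf_j(y))>0$ can be split into at most $\lceil x/r\rceil$ such sets. Therefore $\int_B\Delta(y,xf_j(y))_+\,dy\le Cx$. For $x=e^z$ we have

$$\Delta(y,xf_1)=(xf_1)^{1+\alpha}\{\chi(z)-\chi(z+L)\},\qquad\Delta(y,xf_2)=(xf_2)^{1+\alpha}\{\chi(z-L)-\chi(z)\}.$$

Since $f_1$ and $f_2$ are bounded away from zero on $B$, for all large $z$,

$$\int_B\big[\{\chi(z)-\chi(z+L)\}_++\{\chi(z-L)-\chi(z)\}_+\big]\,dy\le Ce^{-\alpha z}.\tag{8}$$

*Step 2.* As $f_1\ne f_2$ are densities, $L$ takes both signs. Choose $\delta>0$, points $y_0,y_1$, and a closed ball $U$ about the origin such that $y_0+U$ and $y_1+U$ lie in $\mathcal Y$, with $L<-\delta$ on the first and $L>\delta$ on the second. Let $B$ be the convex hull of these two balls. The function $L$ is Lipschitz on $B$.

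For $v\in U$, the function $L_v(\tau)=L(y_0+v+\tau(y_1-y_0))$ runs from below $-\delta$ to above $\delta$ as $\tau$ runs over $[0,1]$. Thus every continuous $F\ge0$ satisfies

$$\int_{-\delta}^\delta F(t)\,dt\le\int_0^1F(L_v)L_v'\,d\tau\le C\int_0^1F(L_v)\,d\tau.$$

Integrating over $v\in U$ gives $\int_{-\delta}^\delta F\le C\int_BF(L)\,dy$, with $C$ independent of $F$. Apply this to (8), and substitute $-t$ for $t$ in the second term. We obtain

$$\int_{-\delta}^\delta|\chi(z+t)-\chi(z)|\,dt\le Ce^{-\alpha z}.$$

*Step 3.* For $0\le t\le\delta$ and large $z$, it follows that

$$|\chi(z+t)-\chi(z)|\le\frac1\delta\int_z^{z+\delta}\{|\chi(v)-\chi(z)|+|\chi(v)-\chi(z+t)|\}\,dv\le Ce^{-\alpha z}.$$

Summing over steps of length $\delta$ gives $|\chi(z')-\chi(z)|\le Ce^{-\alpha z}$ for all $z'\ge z$. Hence $\chi$ has a finite limit $c\ge0$, and $\chi(z)=c+O(e^{-\alpha z})$. This is (N1).

**Part (iii).** Here $\psi(x)/x^{1+\alpha}$ is unbounded as $x\to\infty$. For each $j\ge1$ we can choose $x_j\ge1$ such that

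$$\frac1{jx_j}\le f_2(j),\qquad\frac{\psi(x_j)}{(jx_j)^{1+\alpha}}\ge j+\max_{0\le t\le1}\phi_2(j,t).$$

Put $f_1(j)=1/(jx_j)$ for $j\ge1$, and give the remaining mass, which is at least $f_2(0)$, to $0$. Let $g=f_1$. Since $g/f_2$ is bounded, the right side of (7) is summable.

Let $\upsilon$ be the point mass at $j\ge1/r$. Then $\omega(j)/f_1(j)\ge x_j$, so $D(\omega;f_1)\ge\psi(x_j)/(jx_j)^{1+\alpha}$. By (7), $D(\omega;f_2)\le C+\max_{0\le t\le1}\phi_2(j,t)$. The difference is at least $j-C$, which proves (4). ∎

**Remark 1.** For C divergence, replace the upper bound on $f_\theta$ in (C1) by $\sup_yf_{\theta,k}^\alpha\le M'\int f_{\theta,k}^{1+\alpha}<\infty$. This holds in every location-scale family generated by a bounded density. Splitting the integral at $f=2M$ gives $\int f^{1+\alpha}\le(2M)^\alpha+D(g;f)/\psi(1/2)$. Lemma 1, used with the bound $M\vee\sup f$, then yields

$$|\bar H(\omega;\theta)-\bar H(g;\theta)|\le C'm(r)\{1+\bar D(g;\theta)\}.$$

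Since $\bar H(g;\theta)-\bar D(g;\theta)$ is constant in $\theta$, we get $\sup_\upsilon|\mathcal I|\le C'm(r)\{1+\inf_\theta\bar D(g;\theta)\}$ whenever $C'm(r)\le1$.

### A.2. Proof of Theorem 2

Write $\theta=\theta_0+h$ and $\epsilon=\langle|\omega-g|\rangle$. The next lemma is proved along arbitrary sequences of $(\omega,h)$, so its remainders are uniform in $\omega$.

**Lemma 2.** *Under the conditions of Theorem 2, $\bar H(\omega;\cdot)$ is continuously differentiable on $\Theta_\star$, and the following hold.*

*(a) For JHHB divergence, and for C divergence in the discrete case, arbitrary densities $\omega$ satisfy, as $\epsilon+\|h\|\to0$,*

$$\nabla\bar H(\omega;\theta)=Jh-\langle\xi(\omega-g)\rangle+o(\epsilon+\|h\|).$$

*(b) For C divergence in the continuous case, $\omega=(1-r)g+r\upsilon$ satisfies, as $r+\|h\|\to0$,*

$$\nabla\bar H(\omega;\theta)=Jh-r\,s(\omega,\theta)+o(r+\|h\|),\qquad s(\omega,\theta)=\big\langle A[x_0,x_0\vee(\omega/f_\theta)]\,a_0\,\upsilon\big\rangle-\zeta.$$

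*Proof.* For JHHB divergence, (C1), (C3), and (C4) permit differentiation under the integrals. In each group, the part of the gradient that depends on $\omega$ is

$$-(1+\alpha)\Big(\int f_\theta^\alpha\omega\Big)^{\varphi-1}\int a_\theta\,\omega.$$

Linearizing in the two integrals at $\omega=g$ leaves an error $O(\epsilon^2)$. By (C4), $a_\theta\to a_0$ uniformly. Also $f_\theta^\alpha\to f_0^\alpha$ uniformly, because $\nabla f_\theta^\alpha=\alpha a_\theta$ is bounded. Together with (C2), this gives (a).

For C divergence, the integrand has gradient $-A(\omega/f_\theta)f_\theta a_\theta$. By (N2) and (C4), its norm is at most $C(f_\theta+\omega)^{1+\beta}\le C(R+\omega)$, so we may differentiate under the integral. Define $\xi_\theta(t)=A[x_0,t/f_\theta]\,a_\theta$. Then $\xi_{\theta_0}(g)=\xi$, and (C4) gives

$$\|\xi_\theta(t)\|\le C(f_\theta+t)^\beta.\tag{9}$$

In particular, $\xi_\theta(\omega)$ is uniformly bounded in both the discrete and the continuous case. We have the identity

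$$A(t/f_\theta)f_\theta a_\theta=A(x_0)f_\theta a_\theta+\xi_\theta(t)(t-x_0f_\theta).$$

Subtracting its values at $t=\omega$ and $t=g$ gives

$$\nabla\bar H(\omega;\theta)-\nabla\bar H(g;\theta)=-\langle\xi_\theta(\omega)(\omega-g)\rangle-\langle\{\xi_\theta(\omega)-\xi_\theta(g)\}(g-x_0f_\theta)\rangle.$$

Every subsequence has a further subsequence along which $\omega\to g$ almost everywhere. Dominated convergence therefore shows that

$$\eta:=\big\langle x_0R\,\{\|\xi_\theta(\omega)-\xi\|+\|\xi_\theta(g)-\xi\|\}\big\rangle\to0.$$

Since $|g-x_0f_\theta|=x_0|f_0-f_\theta|\le\|h\|x_0R$, condition (C2) yields

$$\nabla\bar H(\omega;\theta)=Jh-\langle\xi_\theta(\omega)(\omega-g)\rangle+o(\|h\|).\tag{10}$$

In the discrete case, $\xi_\theta(\omega)\to\xi$ at each $y$. By (9), both functions are bounded in norm by $C(R+g+\epsilon)^\beta$, where $\beta>0$ and $R+g\to0$ as $y\to\infty$. The convergence is thus uniform in $y$, and (a) follows.

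In the continuous case, $g\le x_0R$ turns (10) into

$$\nabla\bar H(\omega;\theta)=Jh-r\{\langle\xi_\theta(\omega)\upsilon\rangle-\zeta\}+o(r+\|h\|).\tag{11}$$

On the set $\{\omega<x_0f_\theta\}$ we have $r\upsilon\le x_0f_\theta-(1-r)g\le(r+\|h\|)x_0R$. Replacing $\xi_\theta(\omega)$ by $\xi$ on this set changes (11) by at most $(r+\|h\|)\eta$. On the complement, replacing $a_\theta$ by $a_0$ changes (11) by at most $r\sup\Lambda\|a_\theta-a_0\|=o(r)$. This proves (b). ∎

**Location of the minimizers.** By (C4) and (9), the set $\mathcal S$ is bounded, so $\kappa<\infty$. The vectors $b(\upsilon)$ and $s(\omega,\theta)$ lie in its closed convex hull, on which $s^\top Ws\le\kappa$ by convexity.

By (6) and (C2), for small $r$ the infima over $\Theta$ and $\Theta'$ are attained at points tending to $\theta_0$, uniformly in $\upsilon$. At either minimizer, $h^\top\nabla\bar H(\omega;\theta_0+h)=0$. Lemma 2 gives $h^\top Jh\le Cr\|h\|+o(\|h\|^2)$, so $h=O(r)$.

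Suppose now that, for a bounded vector $s$ not depending on $h$,

$$\nabla\bar H(\omega;\theta_0+h)=Jh-rs+o(r)\quad\text{uniformly for }h=O(r).$$

Integration along segments gives $\bar H(\omega;\theta_0+h)-\bar H(\omega;\theta_0)=\frac12h^\top Jh-rs^\top h+o(r^2)$. Minimizing over $V$ and over $\mathbb R^p$, we obtain

$$\Gamma(\omega)=\tfrac12r^2s^\top Ws+o(r^2).\tag{12}$$

**Part (i).** In the situation of Lemma 2(a), (12) holds uniformly with $s=b(\upsilon)$. In the situation of Lemma 2(b), fix $\upsilon$. Then $\omega/f_\theta\to x_0$ pointwise as $(r,h)\to0$, so $s(\omega,\theta)\to b(\upsilon)$ by bounded convergence. Again (12) applies.

**Part (ii).** In the situation of Lemma 2(a), concentrating each $\upsilon_k$ at or near a point shows that $\sup_\upsilon b(\upsilon)^\top Wb(\upsilon)=\kappa$. The claim then follows from the uniformity in (i). It remains to treat C divergence in the continuous case.

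For the upper bound, let $\theta_0+\hat h$ be a minimizer over $\Theta$. Write $\hat h=\tilde h+v$, where $\tilde h\in V$ and $v$ is $J$-orthogonal to $V$. Both vectors are $O(r)$. Put $\bar s=\int_0^1s(\omega,\theta_0+\tilde h+\tau v)\,d\tau$. By Lemma 2(b), uniformly in $\upsilon$,

$$\Gamma(\omega)\le\bar H(\omega;\theta_0+\tilde h)-\bar H(\omega;\theta_0+\hat h)=r\bar s^\top v-\tfrac12v^\top Jv+o(r^2).$$

The maximum of $r\bar s^\top v-\frac12v^\top Jv$ over the $J$-orthogonal complement of $V$ is $\frac12r^2\bar s^\top W\bar s$, which is at most $\frac12\kappa r^2$.

For the lower bound, fix $y_k\in\mathcal Y$ and $t_k>0$. For small $r$, let $E_k$ be the ball centered at $y_k$ with $\int_{E_k}g_k=r/t_k$, and take

$$\upsilon_k=(t_k/r)\,g_k\mathbf 1_{E_k}.\tag{13}$$

The balls shrink to the points $y_k$, and $\omega_k=(1-r+t_k)g_k$ on $E_k$. By continuity, as $(r,h)\to0$, the vector $s(\omega,\theta)$ tends to

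$$s^*=\sum_kw_k\,A[x_{0,k}(y_k),(1+t_k)x_{0,k}(y_k)]\,a_{0,k}(y_k)-\zeta.\tag{14}$$

By (12), $2\Gamma(\omega)/r^2\to s^{*\top}Ws^*$. The vectors (14) are dense in $\mathcal S$, which completes the proof. ∎

### A.3. Proof of Theorem 3

Here $x_0=1$ and $A(1)=0$, so the gradient of the integrand is $-\xi_\theta(\omega)(\omega-f_\theta)$. The norm of $\xi_\theta(g)$ is at most $CZ$ in part (i) and at most $C$ in part (ii). Dominated convergence in $\nabla\bar H(g;\theta)=\langle\xi_\theta(g)(f_\theta-g)\rangle$ gives

$$J=\psi''(1)\langle g\,a_0u_0^\top\rangle.$$

Since $WJ\ne0$, there are a group, say the first, and a point $y_1$ with $Wa_{0,1}(y_1)\ne0$. Use this point in (14), and fix $y_k,t_k$ for $k>1$. Then $s^{*\top}Ws^*$ is a quadratic polynomial in $A[1,1+t_1]$ with positive leading coefficient.

**Part (i).** For the contaminations (13), $\omega\le(1+\max_kt_k)g$. Hence $\|\xi_\theta(\omega)\|\le CZ$ and $|\omega-f_\theta|\le CR$. Because $\langle RZ\rangle<\infty$, differentiation under the integral and the convergence $\eta\to0$ remain valid. So (11) holds for these contaminations, and its expression in braces tends to $s^*$ by continuity.

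Since $\omega$ is bounded, we may replace $\bar H$ by $\bar D$. By Fatou's lemma and compactness, the infima over $\Theta$ and $\Theta'$ are attained. Both are at most $\bar D(\omega;\theta_0)$, which tends to zero. By Fatou's lemma again, every limit point $\theta^*$ of the minimizers has $\bar D(g;\theta^*)=0$, so $\theta^*=\theta_0$ by (C2).

The argument leading to (12) now applies and gives

$$\liminf_{r\to0}\,2r^{-2}\sup_\upsilon\Gamma(\omega)\ge s^{*\top}Ws^*.$$

If (N2) fails, $A[1,1+t_1]$ is unbounded in $t_1$, and so is the right side.

**Part (ii).** The linear differential equation $A(x)=\psi''(1)(x-1)$ with $\psi(1)=0$ has the unique solution $\psi''(1)\psi_{\rm B}/(1+\alpha)$. Thus the stated condition on $\psi$ is equivalent to $A[1,x]$ being constant for $x\ge1$. If it is constant, then $s(\omega,\theta)=b(\upsilon)$, and (12) holds uniformly.

Conversely, suppose that (5) is uniform. Along (13), $b(\upsilon)$ has a limit that does not depend on $t_1$, while $2\Gamma(\omega)/r^2\to s^{*\top}Ws^*$. The quadratic polynomial above therefore takes the same value for all $t_1>0$. The continuous function $A[1,1+t_1]$ then takes at most two values, so it is constant. ∎

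### A.4. Proof of Theorem 4

The relative frequencies of $n'$ draws from $g_k$ have expected $L^1$ error at most $n'^{-1/2}\sum_y\sqrt{g_k(y)}$. Let $\upsilon$ be the relative frequencies of the outliers. Then, uniformly in their values,

$$\langle|\hat g-(1-r_n)g-r_n\upsilon|\rangle=O_P(n^{-1/2})=o_P(r_n).$$

Hence $\langle|\hat g-g|\rangle\le3r_n$ with probability tending to one, and $\langle\xi(\hat g-g)\rangle=r_nb(\upsilon)+o_P(r_n)$. Both (6) and Lemma 2(a) hold for arbitrary densities, so the derivation of (12) applies to $\hat g$. Uniformly in the outliers,

$$\mathrm{DBBC}(\Theta')-\mathrm{DBBC}(\Theta)=\{t^2\,b(\upsilon)^\top Wb(\upsilon)-(p-p')+o_P(1)\}\log n.$$

The quadratic form is at most $\kappa$, and suitable point masses bring it arbitrarily close to $\kappa$. Both claims follow. ∎
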